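# A Converse to the Disintegration Lemma for Predicates on Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study node functions that ask whether a set has an element satisfying a predicate from a class $\mathcal F$. Ng showed that their VC dimension is at least $\lfloor\log s\rfloor$ if $\mathcal F$ *disintegrates* $s$ points, that is, picks out each one from the rest. We determine how much larger it can be. If $\mathcal F$ has VC dimension at most $v$ and disintegrates at most $s=tv$ points, where $1\le v\le s$, then the dimension is at most $v\log t+v\log\log 2t+8v$, however large the sets are. For all such $v$ and $s$, disjunctions of multiplicity tests come within $O(v)+2\log\log 2t$ of this bound. For $v=1$ we find the maximum exactly.

## 1 Introduction

Decision-tree learners for structured data often test whether some element of a set has a given property. The VC dimension of these tests enters the error bounds for the resulting trees. In his analysis of ALKEMY, Ng [12, Lemma 16] bounds this dimension from below by the logarithm of the size of a disintegrated set. We ask how far that estimate can be from the truth, and whether high VC dimension forces a large disintegrated set.

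Suppose the element predicates have VC dimension $v$ and their largest disintegrated set has size $s$. Earlier work yields two upper bounds for the tests on sets. One is $s$, which is the VC dimension of the closure of the class under unions (Hanneke [8]). The other is $O(v\log s)$, which follows from the bound of Sabato and Tishby [13] for multiple-instance learning. In the other direction, $v$ copies of Ng's construction give $v\lfloor\log(s/v)\rfloor$. These estimates leave even the order of magnitude open. For $s\approx v\log v$, they range from $v\log\log v$ to $v\log v$.

We show that the worst case has order $v\log(2s/v)$, and we determine it up to an additive $O(v+\log\log(2s/v))$. The upper bound rests on a lemma that shrinks any shattered family of sets to a small core. The lower bound extends Ng's construction for multisets [12, Theorem 20].

Section 2 gives the background and Section 3 states the bounds. They are proved in Section 4 and illustrated in Section 5. Sections 6 and 7 contain a discussion and concluding remarks.

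## 2 Predicates on Sets

We write $\log$ for the logarithm to base 2 and $[d]$ for $\{1,\dots,d\}$. A predicate on $X$ is identified with the subset of $X$ on which it is true.

**Definition 1.** Let $\mathcal F$ be a class of predicates on $X$. The class $\exists\mathcal F$ consists of the predicates $g_f$ on $2^X$, for $f\in\mathcal F$, where $g_f(T)=1$ iff $T\cap f\neq\emptyset$. A set $S\subseteq X$ is *disintegrated* by $\mathcal F$ if for each $x\in S$ there is an $f\in\mathcal F$ with $f\cap S=\{x\}$. We write $\mathrm{dis}(\mathcal F)$ for the supremum of the sizes of finite disintegrated sets.

**Lemma 2 ([12]).** *If $\mathcal F$ disintegrates a finite set $S$ with $|S|\ge2$, then $VCD(\exists\mathcal F)\ge\lfloor\log|S|\rfloor$.*

Sets $X_1,\dots,X_d$ are shattered by $\exists\mathcal F$ precisely when there are predicates $f_A\in\mathcal F$, for $A\subseteq[d]$, such that
$$f_A\cap X_i\ne\emptyset\iff i\in A.\tag{1}$$
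We may replace $X_i$ by a minimal subset that meets every $f_A$ with $i\in A$. This preserves (1), so we always take the $X_i$ to be finite. Such a minimal subset is disintegrated and therefore has size at most $\mathrm{dis}(\mathcal F)$. This is why the bound of [13], which concerns sets of bounded size, applies here.

**Proposition 3.** $VCD(\mathcal F)\le VCD(\exists\mathcal F)\le\mathrm{dis}(\mathcal F)$.

*Proof.* For the first inequality, use singleton sets. For the second, assume (1) and choose $x_i\in f_{\{i\}}\cap X_i$. Since $f_{\{i\}}$ misses $X_j$ for $j\ne i$, the points $x_i$ are distinct and form a disintegrated set. □

Besides Hoeffding's inequality and the basic properties of entropy, we use two standard results.

**Theorem 4 (Sauer [14]).** *If $VCD(\mathcal F)\le v$ and $n\ge v\ge1$, then $\mathcal F$ has at most $(en/v)^v$ different restrictions to any set of at most $n$ points.*

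**Theorem 5 (Janson; see [10, Theorem 2.14]).** *Select the elements of a finite set independently at random, and let $\mathcal S$ be a non-empty family of non-empty subsets. Put*
$$\mu=\sum_{S\in\mathcal S}\mathbf P[S\text{ is selected}],\qquad \Delta=\sum_{S\cap S'\neq\emptyset}\mathbf P[S\cup S'\text{ is selected}],$$
*where the second sum is over ordered pairs from $\mathcal S$, including those with $S=S'$. The probability that no member of $\mathcal S$ is entirely selected is at most $\exp(-\mu^2/(2\Delta))$.*

## 3 The Bounds

For integers $1\le v\le s$, let $D(v,s)$ be the maximum of $VCD(\exists\mathcal F)$ over all classes with $VCD(\mathcal F)\le v$ and $\mathrm{dis}(\mathcal F)\le s$.

**Theorem 6.** *There is an absolute constant $C$ such that, for all integers $1\le v\le s$ and $t=s/v$,*
$$v\log t+(v-2)\log\log 2t-Cv\;\le\; D(v,s)\;\le\; v\log t+v\log\log 2t+8v .$$
*Moreover, $D(1,s)$ is the largest $d$ with $\binom d{\lfloor d/2\rfloor}\le s$.*

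The class of all subsets of $[v]$ shows that $D(v,s)\ge v$. Hence $D(v,s)=\Theta(v\log(2s/v))$ throughout the range. When $v\ge\log\log 2t$, the two bounds differ by $O(v)$.

The upper bound can be read as a converse to Lemma 2.

**Corollary 7.** *If $VCD(\mathcal F)=v\ge1$ and $VCD(\exists\mathcal F)=d<\infty$, then*
$$\mathrm{dis}(\mathcal F)\ge\frac{v^2}{512\,d}\;2^{d/v}.$$

*Proof.* Put $t=\mathrm{dis}(\mathcal F)/v$, and note that $d\ge v$. The claim is immediate if $t>2^{d/v}$. Otherwise $\log 2t\le 2d/v$, and Theorem 6 gives $2^{d/v}\le256\,t\log 2t\le512\,td/v$. □

## 4 Proofs of the Bounds

We obtain the upper bounds by studying arbitrary shattered sets, and the lower bounds from a construction on multisets.

### 4.1 Sets

The reduction following (1) leaves up to $ds$ points. The next lemma shows that far fewer points account for almost all the intersections in (1).

**Lemma 8.** *Suppose $\mathrm{dis}(\mathcal F)\le s$ and (1) holds. Let $A$ be a uniformly random subset of $[d]$. For every integer $k\ge1$ there are sets $Q_i\subseteq X_i$ such that*
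$$\sum_{i=1}^d|Q_i|\le4ks\qquad\text{and}\qquad\sum_{i=1}^d\mathbf P[\,i\in A,\ f_A\cap Q_i=\emptyset\,]\le8(k+2)s\,2^{-k}.$$

*Proof.* For $R\subseteq X_i$, put $u_i(R)=\mathbf P[i\in A,\ f_A\cap R=\emptyset]$. Let $Q_i^k$ minimize
$$u_i(R)+2^{-k}|R|$$
over $R\subseteq X_i$. Write $N_k=\sum_i|Q_i^k|$ and $U_k=\sum_iu_i(Q_i^k)$. We first bound $N_k$ by extracting a disintegrated set. We then bound $U_k$ by comparing successive values of $k$.

**Stage 1.** For $x\in Q_i^k$, let
$$\mathcal P(i,x)=\{A\subseteq[d]: f_A\cap Q_i^k=\{x\}\}.$$
Every member of this family contains $i$. Deleting $x$ from $Q_i^k$ therefore increases $u_i$ by exactly $\mathbf P[A\in\mathcal P(i,x)]$. By minimality,
$$\mathbf P[A\in\mathcal P(i,x)]\ge2^{-k}.\tag{2}$$

Let $B\subseteq[d]$ contain each index independently with probability $\delta=1-2^{-1/k}$. Since $2^{-y}\le1-y/2$ on $[0,1]$, we have $\delta\ge1/(2k)$. Let $E(i,x)$ be the event that some $A\in\mathcal P(i,x)$ satisfies $A\cap B\subseteq\{i\}$.

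Take independent copies $B_1,\dots,B_k$ of $B$. The complement of their union is a uniformly random subset of $[d]$. If it belongs to $\mathcal P(i,x)$, then $E(i,x)$ holds for every one of the $k$ copies. So (2) gives $\mathbf P[E(i,x)]^k\ge2^{-k}$, and hence $\mathbf P[E(i,x)]\ge1/2$.

Say that the pair $(i,x)$ *survives* if $i\in B$ and $E(i,x)$ holds. These two events are independent, so each pair survives with probability at least $1/(4k)$.

Suppose $(i,x)$ survives, and choose $A\in\mathcal P(i,x)$ with $A\cap B\subseteq\{i\}$. Then $x\in f_A$. Let $(j,y)$ be any other surviving pair.

- If $j=i$, then $y\notin f_A$ by the definition of $\mathcal P(i,x)$.
- If $j\ne i$, then $j\in B$ forces $j\notin A$, and $y\notin f_A$ by (1).

The surviving pairs thus have distinct points, and these points form a disintegrated set. At most $s$ pairs can survive. Taking expectations gives $N_k\le4ks$.

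**Stage 2.** Comparing $Q_i^k$ with $Q_i^{k+1}$ in the minimization, and summing over $i$, gives
$$U_k\le U_{k+1}+2^{-k}N_{k+1}\le U_{k+1}+4(k+1)s\,2^{-k}.$$
Comparing it with $X_i$ gives $U_k\le2^{-k}\sum_i|X_i|$, which tends to zero as $k\to\infty$. Therefore
$$U_k\le4s\sum_{j\ge k}(j+1)2^{-j}=8(k+2)s\,2^{-k}.\qquad\square$$

**Proposition 9.** *If $VCD(\mathcal F)\le v$ and $\mathrm{dis}(\mathcal F)\le s=tv$, where $1\le v\le s$, then*
$$VCD(\exists\mathcal F)\le v\log t+v\log\log2t+8v.$$

*Proof.* Assume (1), and apply Lemma 8 with $k=\lceil3\log t\rceil+9$. Let $Q=\bigcup_iQ_i$. Let $M_i$ be the indicator of the event that $i\in A$ and $f_A\cap Q_i=\emptyset$, and let $u_i$ be its mean.

An index $i$ lies in $A$ iff $f_A$ meets $Q_i$ or $M_i=1$. So $A$ is determined by $f_A\cap Q$ and $M_1,\dots,M_d$. Taking entropies in bits,
$$d=H(A)\le H(f_A\cap Q)+\sum_iH(M_i).\tag{3}$$

Since $k\le10\log2t$ and $40e<2^7$, Theorem 4 gives
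$$H(f_A\cap Q)\le v\log(4ekt)\le v\log t+v\log\log2t+7v.$$

The binary entropy function satisfies $h(u)\le2\sqrt u$, and $d\le s$ by Proposition 3. By the Cauchy–Schwarz inequality,
$$\sum_iH(M_i)\le2\Big(d\sum_iu_i\Big)^{1/2}\le s\,\big(32(k+2)2^{-k}\big)^{1/2}.$$
For $k\ge9$ we have $(k+2)2^{-k/3}\le11/8$. Our choice of $k$ also gives $2^{-2k/3}\le1/(64t^2)$. Hence $\sum_iH(M_i)\le s/t=v$. Substituting both estimates in (3) completes the proof. □

For $v=1$ there is an exact argument.

**Proposition 10.** *If $VCD(\mathcal F)\le1$ and $VCD(\exists\mathcal F)\ge d\ge1$, then $\mathrm{dis}(\mathcal F)\ge\binom d{\lfloor d/2\rfloor}$.*

*Proof.* Assume (1) and restrict all predicates to $\bigcup_iX_i$, so that $f_\emptyset=\emptyset$. Put $\mathcal A_x=\{A:x\in f_A\}$. No two points are shattered, so any two of these families are nested or disjoint.

For each $A$ of size $\lceil d/2\rceil$, choose $x_A\in f_A$ with $\mathcal A_{x_A}$ as small as possible. The families $\mathcal A_y$ with $y\in f_A$ all contain $A$, so they all include $\mathcal A_{x_A}$. Thus $x_A\in f_{A'}$ implies $f_A\subseteq f_{A'}$, and then $A\subseteq A'$ by (1). It follows that the points $x_A$ are distinct and form a disintegrated set. □

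### 4.2 Multisets

**Definition 11.** A *ray* in $[s]\times\mathbb N$ is a set of the form $\{(a,j'):j'\ge j\}$, for fixed $a$ and $j$. Let $\mathcal R_{v,s}$ be the class of unions of at most $v$ rays, and put $L(v,s)=VCD(\exists\mathcal R_{v,s})$.

Write $\#(T,a)$ for the multiplicity of $a$ in a multiset $T$ over $[s]$, and represent $T$ by the set $\{(a,j):j\le\#(T,a)\}$. The predicates of $\exists\mathcal R_{v,s}$ then become disjunctions of at most $v$ tests $\#(T,a)\ge j$. A single test of this kind is the subject of [12, Theorem 20].

A set disintegrated by $\mathcal R_{v,s}$ has at most one point in each column $\{a\}\times\mathbb N$. A shattered set is disintegrated and must also lie within $v$ columns. Thus $\mathrm{dis}(\mathcal R_{v,s})\le s$ and $VCD(\mathcal R_{v,s})\le v$, which gives
$$L(v,s)\le D(v,s).\tag{4}$$
Placing two shattered families on disjoint sets of columns gives
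$$L(v_1+v_2,\,s_1+s_2)\ge L(v_1,s_1)+L(v_2,s_2).\tag{5}$$

**Lemma 12.** *Suppose there are $s$ orderings of $[d]$ such that every subset of $[d]$ is a union of at most $v$ of their initial segments. Then $L(v,s)\ge d$.*

*Proof.* If $i$ has position $p$ in the $a$-th ordering, give $a$ multiplicity $d+1-p$ in a multiset $T_i$. The test $\#(T,a)\ge d+1-p$ then picks out those $T_i$ for which $i$ is among the first $p$ entries of that ordering. Disjunctions of at most $v$ tests therefore shatter $T_1,\dots,T_d$. □

*Example 13.* Every subset of $[3]$ is an initial segment of $123$, $231$ or $312$. So $L(1,3)=3$, whereas Lemma 2 gives only the lower bound $1$.

In general, the subsets of $[d]$ can be partitioned into $\binom d{\lfloor d/2\rfloor}$ chains [3], and each chain consists of initial segments of one ordering. This is the construction behind [12, Theorem 20] and [7]. Together with Lemma 12, (4) and Proposition 10, it proves the statement about $D(1,s)$ in Theorem 6. ◀

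Combining $v$ copies of this construction covers the subsets of $[vr]$ using about $v2^r/\sqrt r$ orderings. The next lemma replaces $\sqrt r$ by $r^{1-2/v}$. The saving comes from letting the segments overlap and vary widely in length.

**Lemma 14.** *There are absolute constants $C_0\ge1$ and $r_0$ with the following property. Let $r\ge r_0$ and $2\le v\le r^{1/10}$ be integers, and put $d=vr$. Then there are at most $C_0\,v\,2^r\,r^{-1+2/v}$ orderings of $[d]$ such that every subset of $[d]$ is a union of at most $v$ of their initial segments.*

*Proof.* All asymptotic notation refers to $r\to\infty$ and is uniform in $v$. Put $\gamma=r^{-1/4}$, which we may assume is at most $1/4$. Call $A\subseteq[d]$ *balanced* if $\big||A|-d/2\big|<\gamma d$.

There are three stages. The first treats unbalanced sets directly. The second estimates the chance that $v$ random orderings represent a given balanced set. The third finds one list of orderings that serves all balanced sets.

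**Stage 1.** Let $A$ be unbalanced. Put $p=\frac12+\gamma$ if $|A|>d/2$, and $p=\frac12-\gamma$ otherwise. Give an index the cost $-\log p$ if it lies in $A$, and $-\log(1-p)$ if it does not. Each cost lies in $(0,2]$, and the total is at most
$$d\,h(\tfrac12+\gamma)\le d(1-2\gamma^2)=v(r-2\sqrt r).$$
Cutting greedily, we can partition $[d]$ into at most $v$ intervals $I$, each of cost at most $r-2\sqrt r+2$.

For fixed $p$ and $I$, the numbers $2^{-\mathrm{cost}}$ sum to $1$ over all possible sets $A\cap I$. So, over all unbalanced $A$, the number of sets $A\cap I$ that arise is at most
$$2d^2\,2^{r-2\sqrt r+2}=o(2^r/r).$$
For each of these sets, take an ordering that begins with it. These orderings serve every unbalanced set.

**Stage 2.** Fix a balanced set $A$. Put $Z=[d]\setminus A$ and $z=|Z|$, so that $z\ge d/4$. The *run* of an ordering is its longest initial segment contained in $A$. For $R\subseteq A$, let $q_k(R)$ be the probability that the runs of $k$ independent uniform orderings cover $R$. We first show that
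$$q_k(R)\le(d+1)^k\Big/\binom{|R|+z}{z}.\tag{6}$$

Suppose $y$ elements of $R$ are still uncovered. The next run leaves at most $y'\le y$ of them uncovered exactly when, among these $y$ elements and $Z$, the first $y-y'$ entries avoid $Z$. This has probability $\binom{y'+z}z/\binom{y+z}z$. Along any prescribed sequence of remainders from $|R|$ to $0$, these ratios telescope. There are at most $(d+1)^k$ such sequences, and (6) follows.

Given a tuple $(\pi_1,\dots,\pi_v)$ of orderings and $J\subseteq[v]$, let $R_J$ be the part of $A$ not covered by the runs of the $\pi_a$ with $a\in J$. Call the tuple *good* if

1. its runs cover $A$; and
2. for every non-empty proper $J\subset[v]$, with $k=v-|J|$, we have $q_k(R_J)\le2^{-kr-\sqrt r}$.

We claim that, for an absolute constant $c\in(0,1)$, a uniformly random tuple satisfies
$$\mathbf P[\text{good}]\ge c^v\,r^{v-1}\,2^{-d}.\tag{7}$$

Generate each $\pi_a$ by sorting independent exponential variables $\xi_{a,1},\dots,\xi_{a,d}$ of mean 1. Put $\tau_a=\min_{i\in Z}\xi_{a,i}$ and $\tau=\sum_a\tau_a$. The run of $\pi_a$ is $\{i\in A:\xi_{a,i}<\tau_a\}$. The vector $(\tau_1,\dots,\tau_v)$ has density $z^ve^{-z\tau}$. Given this vector, condition 1 holds with probability $(1-e^{-\tau})^{d-z}$.

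Let $\lambda=\ln2$ and $\eta=1/1000$. Let $W$ be the set of vectors satisfying
$$\frac{a\lambda}v\le\tau_1+\dots+\tau_a\le\frac{(a+\eta)\lambda}v\quad(1\le a<v),\qquad\lambda\le\tau\le\lambda+\frac1d .$$
Its volume is $(\eta\lambda/v)^{v-1}/d$. On $W$ we have $e^{-z\tau}(1-e^{-\tau})^{d-z}\ge e^{-1}2^{-d}$. Hence the probability that the vector lies in $W$ and condition 1 holds is at least
$$e^{-1}\,4^{-v}\,(\eta\lambda r)^{v-1}\,2^{-d}.$$
To prove (7), it is now enough to show that condition 2 has probability at least $1/2$, given any vector in $W$ and condition 1.

Fix a non-empty proper $J$. Put $k=v-|J|$, $l=\min(k,v-k)$ and $\sigma=\sum_{a\notin J}\tau_a$. For large $r$ we have $1/d\le\eta\lambda/v$, so each $\tau_a$ is within $\eta\lambda/v$ of $\lambda/v$. Summing over the smaller of $J$ and its complement gives
$$|\sigma-k\lambda/v|\le2\eta\lambda l/v.\tag{8}$$
In particular, $\sigma\ge k\lambda/(2v)$ and $\lambda-\sigma\ge(v-k)\lambda/(2v)$. Therefore
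$$\sigma(\lambda-\sigma)\ge\lambda^2l/(8v).\tag{9}$$

Under our conditioning, the elements of $A$ lie in $R_J$ independently, each with probability $(e^\sigma-1)/(e^\tau-1)$. By Hoeffding's inequality, $|R_J|$ is within $\gamma d$ of its mean except with probability $2e^{-2v\sqrt r}$. There are fewer than $2^v$ sets $J$, and $e^\tau-1=1+O(1/d)$. So, with probability at least $1/2$, every $J$ satisfies
$$|R_J|=\tfrac d2(e^\sigma-1)+O(\gamma d).$$
Assume this holds. Since $z=d/2+O(\gamma d)$ and $\gamma d\ln d=o(r)$, Stirling's formula gives
$$\ln\binom{|R_J|+z}z=\frac d2\,\psi(\sigma)+o(r),\qquad\text{where }\ \psi(\sigma)=\sigma e^\sigma-(e^\sigma-1)\ln(e^\sigma-1).$$

We have $\psi(0)=0$, $\psi(\lambda)=2\lambda$ and
$$\psi'(\sigma)=-e^\sigma\ln(1-e^{-\sigma})=\sum_{j\ge0}\frac{e^{-j\sigma}}{j+1}.$$
Thus $\psi''(\sigma)\le-e^{-\sigma}/2\le-1/4$ on $(0,\lambda]$, which implies $\psi(\sigma)\ge2\sigma+\sigma(\lambda-\sigma)/8$. Using (8) and (9),
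$$\frac d2\,\psi(\sigma)\ge\lambda r\Big(k-2\eta l+\frac{\lambda l}{128}\Big)\ge\lambda r\,(k+0.003).$$
By (6), $q_k(R_J)\le2^{-kr-0.003r+o(r)}$. Condition 2 follows for large $r$, and (7) is proved.

**Stage 3.** Put $K=4/c$ and $n=K2^rr^{-1+2/v}$. Then $n\le K2^r\le d!$ for large $r$. Select each pair $(a,\pi)$, where $a\in[v]$ and $\pi$ is an ordering of $[d]$, independently with probability $n/d!$.

Fix a balanced $A$. Apply Theorem 5 to the sets $\{(1,\pi_1),\dots,(v,\pi_v)\}$ that come from good tuples. By (7),
$$\mu\ge n^vc^vr^{v-1}2^{-d}=4^vr\ge4d.$$

Consider a good tuple and a non-empty proper $J$, with $k=v-|J|$. Any good tuple that agrees with it exactly on $J$ must cover $R_J$ with its other $k$ runs. By condition 2, there are at most $(d!)^k2^{-kr-\sqrt r}$ such tuples. Hence, for large $r$,
$$\Delta\le\mu\Big(1+\sum_{k=1}^{v-1}\binom vk n^k\,2^{-kr-\sqrt r}\Big)\le\mu\big(1+(2K)^v2^{-\sqrt r}\big)\le2\mu.$$
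So the probability that no good tuple for $A$ is selected is at most $e^{-\mu/4}\le e^{-d}$.

The probability that this happens for some balanced $A$ is at most $2^de^{-d}<1/2$. By Markov's inequality, the probability that more than $2vn$ pairs are selected is at most $1/2$. Some list of at most $2vn$ orderings therefore serves all balanced sets. Adding the orderings from Stage 1 proves the lemma with $C_0=3K$. □

**Proposition 15.** *There is an absolute constant $C$ such that, for all integers $1\le v\le s$ and $t=s/v$,*
$$L(v,s)\ge v\log t+(v-2)\log\log2t-Cv.$$

*Proof.* By enlarging $C$, we may assume that $t$ exceeds any fixed constant. We may also assume that $t$ is an integer, since replacing $s$ by $v\lfloor t\rfloor$ changes the right-hand side by $O(v)$. Put $\ell=\log t$ and $w=\lceil\log\ell\rceil$, and note that $\log\log2t=\log\ell+O(1)$. The case $v=1$ follows from Example 13.

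Suppose $2\le v\le2w$, and take
$$r=\big\lfloor\ell+(1-2/v)\log\ell-\log C_0-1\big\rfloor .$$
For large $t$ we have $r\ge\ell/2\ge r_0$ and $v\le r^{1/10}$. Also,
$$C_0\,2^rr^{-1+2/v}\le\tfrac t2\,(\ell/r)^{1-2/v}\le t.$$
Lemmas 14 and 12 give $L(v,vt)\ge vr\ge v\ell+(v-2)\log\ell-O(v)$.

If $v>2w$, write $v$ as a sum of $p\le v/w$ integers from $[w,2w]$. By (5) and the previous case,
$$L(v,vt)\ge v\ell+(v-2p)\log\ell-O(v).$$
This suffices, because $p\log\ell\le v$. □

Propositions 9 and 15, with (4) and Example 13, complete the proof of Theorem 6.

## 5 Two Illustrations

Both examples allow infinitely many predicates, so counting the predicates gives no bound.

### 5.1 Multiplicity Tests

In the Climate problem of [12], an individual is a multiset of kinds of weather. A natural node function asks whether any one of a few kinds occurs sufficiently often.

**Proposition 16.** *Let $1\le v\le s$ and $t=s/v$. On multisets over $[s]$, the class of disjunctions of at most $v$ tests $\#(T,a)\ge j$, with arbitrary thresholds $j\in\mathbb N$, has VC dimension*
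$$v\log t+v\log\log2t+O(v+\log\log2t).$$

*Proof.* Whether a finite subset of $[s]\times\mathbb N$ meets a ray depends only on its highest point in that column. The dimension in question is therefore $L(v,s)$. Apply Propositions 9 and 15. □

### 5.2 Universal Tests

Let $\forall\mathcal F$ consist of the tests $T\subseteq f$, for $f\in\mathcal F$. Ng shows that intervals give VC dimension 2 [12, Proposition 18]. We can treat any family of boxes, on any domain.

**Proposition 17.** *Let $X\subseteq\mathbb R^m$, and let $\mathcal F$ be a class of intersections of $X$ with axis-parallel boxes. If $VCD(\mathcal F)=v\ge1$, then*
$$VCD(\forall\mathcal F)\le v\log\frac{2m}v+v\log\log\frac{4m}v+8v .$$

*Proof.* Let $\mathcal F'$ be the class of complements of members of $\mathcal F$. It has VC dimension $v$, and $\forall\mathcal F$ consists of the negations of the predicates in $\exists\mathcal F'$. In a finite set disintegrated by $\mathcal F'$, each point lies outside a box containing all the others. It is therefore the unique extreme point in one of the $2m$ coordinate directions. So $v\le\mathrm{dis}(\mathcal F')\le2m$, and Proposition 9 applies. □

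## 6 Discussion

We now know both ends of the range allowed by $v$ and $s$. At the lower end, Lemma 2 and Proposition 3 give $\max\{v,\lfloor\log s\rfloor\}$ when $VCD(\mathcal F)=v$ and $\mathrm{dis}(\mathcal F)=s$. This is essentially best possible. The class consisting of all subsets of $[v]$ and all singletons of $[s]$ has these parameters. It has at most $2^v+s$ members, so its dimension on sets is at most $\max\{v,\log s\}+1$.

At the upper end, it is instructive to compare with sets of size at most $b$. There the counting argument of [13] gives $2^d\le(edb/v)^v$ for $d\ge v$, and so
$$d\le v\log b+v\log\log2b+O(v).$$
Theorem 6 has the same form with $b=s/v$. For this bound, sets of unrestricted size thus behave like sets of size $s/v$, a factor of $v$ smaller than the reduction in Section 2 provides.

## 7 Conclusion

We have determined the largest VC dimension of existential predicates on sets, given the VC dimension $v$ and the disintegration number $s$ of the element predicates. The answer is exact for $v=1$. It is within $O(v)$ when $v\ge\log\log(2s/v)$, and within $O(v+\log\log(2s/v))$ in all cases.

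**Future Work.** For fixed $v\ge2$, we have not determined the coefficient of $\log\log s$. Theorem 6 places it between $v-2$ and $v$. For $v=1$ it is $1/2$.

**Related Work.** The quantity $\mathrm{dis}(\mathcal F)$ is the star number of Hanneke and Yang [9], centred at the everywhere-false predicate; see [8]. It is also the *non-redundancy* used by Brakensiek and Guruswami [2] to sparsify set systems. Their sparsifiers approximate the size of every set, at a cost polylogarithmic in the size of the domain. Lemma 8 instead preserves most of the intersections in (1), at a cost independent of the domain. The use of independent copies of $B$ in its proof is the familiar device from the theory of threshold functions [1, 10]. The sampling step is in the spirit of Clarkson and Shor [4].

The exact VC dimension of a single threshold test is due to Gey [7], and its two-sided version to Leboeuf, LeBlanc and Marchand [11]. Proposition 10 shows that the same chain construction is extremal among all element classes of VC dimension one. Lemma 14 is an analogue, for orderings, of the problem of generating all sets by unions of a few generators, studied in [5, 6]. The idea that overlapping random sets can do this efficiently is borrowed from random coding for the OR multiple-access channel.
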